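\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\bR}{\mathbb R}
\newcommand{\bF}{\mathbb F}
\newcommand{\bT}{\mathbb T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bc}{{\bf c}}
\newcommand{\NJ}{C_{\rm NJ}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf On Reproducing Kernel Banach Spaces: A Moore--Aronszajn Theorem for Semi-Inner-Product Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function is the reproducing kernel of a Hilbert space exactly when it is positive semi-definite. We prove the corresponding theorem, on an arbitrary input set, for semi-inner-product reproducing kernel Banach spaces, whose kernels may be asymmetric and indefinite. A normalized function is such a kernel if and only if two conditions hold. The first is a uniform Cauchy--Schwarz inequality. The second is that its entrywise products with orthogonal matrices built from $m$ layers of $2\times2$ Hadamard matrices have norm $O(2^{\alpha m})$ for some $\alpha<1/2$. The second condition alone characterizes the kernels, and the operators, that factor through a uniformly convex space. For H\"older continuous kernels on compact subsets of $\bR^d$, the Cauchy--Schwarz inequality with its equality case is the only constraint, and triples of points determine the best exponent of convexity. On $N$ points, positivity on all subsets of size $N^\theta$ gives a feature space that depends only on $\theta$. Both hypotheses are sharp. Finally, unlike in the Hilbert case, the space cannot be chosen canonically.
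\end{abstract}

\section{Introduction}

The goal of this paper is to determine which functions are reproducing kernels of uniformly convex Banach spaces. Reproducing kernel Banach spaces (RKBSs) entered machine learning with the work of Zhang, Xu and Zhang \cite{ZXZ}. Lin, Zhang and Zhang \cite{LZZ} later brought the known constructions into one framework based on a pair of feature maps. In that framework the spaces come first and the kernel is read off from them. We start instead from the kernel.

For Hilbert spaces this direction is the Moore--Aronszajn theorem \cite{Ar}. A function is a reproducing kernel if and only if its finite sample matrices are positive semi-definite, so a kernel can be used without exhibiting its space. The closest Banach analogue of a reproducing kernel Hilbert space is the semi-inner-product (s.i.p.) RKBS of \cite{ZXZ}. It is uniformly convex and uniformly smooth, it has a uniquely determined kernel, and it has a representer theorem.

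There are three reasons to want a Moore--Aronszajn theorem for these spaces. First, asymmetric similarity measures are one of the motivations for RKBSs given in \cite{LZZ}, and one should know which of them can occur. Second, natural symmetric kernels, such as Gaussian kernels of geodesic distances, are often indefinite \cite{FLH}. Third, uniform convexity is what makes regularized solutions unique and stable, and the general framework does not say when it is available.

We review what is known. In 2009, Zhang et al.\ \cite{ZXZ} described s.i.p.\ kernels by the existence of a feature map, and observed that they satisfy the Cauchy--Schwarz inequality but need not be positive semi-definite. Vovk \cite{Vo} had earlier encoded a Banach function space by a family of seminorms on finite samples, in place of a function of two variables. Song et al.\ \cite{SZH} and Xu and Ye \cite{XY} built spaces with the $\ell^1$ and $\ell^p$ norms from suitable kernels, which reproduce through a bilinear form. In Banach space theory, an operator factors through a reflexive space exactly when it is weakly compact \cite{DFJP}, while Beauzamy \cite{Be} showed that the direct analogue for uniformly convex spaces fails. A general duality between classes of spaces and matrix inequalities originates with Kwapie\'n \cite{Kw} and is developed in \cite{Pi10,dlS}. With it, Pisier \cite{Pi10} characterized the subspaces of quotients of $\theta$-Hilbertian spaces. The unit spheres of those spaces embed uniformly into Hilbert space \cite{BH}, and the sphere of a uniformly convex space need not \cite{SR}. A different family of test matrices is therefore required.

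To our knowledge, no intrinsic characterization of s.i.p.\ kernels has been given. Our contribution is two-fold:
\begin{description}
\item[(i)] we characterize s.i.p.\ kernels on an arbitrary set by explicit inequalities on finite samples (Theorem \ref{main}), and we compute how close to the parallelogram law an RKBS with a given kernel can be (Theorem \ref{NJthm});
\item[(ii)] we use the characterization to find how much positivity is needed. On finite-dimensional domains, the strict Cauchy--Schwarz inequality suffices for every H\"older continuous kernel (Theorem \ref{holder}). On $N$ arbitrary points, the threshold is positivity on a power of $N$ points (Theorem \ref{local}).
\end{description}
These are existence results, and we give no efficient way to evaluate the norms. Theorem \ref{tree} shows that the uniqueness half of the Moore--Aronszajn theorem cannot be recovered by any choice of spaces.

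The paper is organized as follows. Section 2 states and proves the characterization. Section 3 applies it to several classes of kernels. Section 4 finds the best exponent of convexity for a H\"older continuous kernel and draws the consequence for learning.

\section{Definitions and characterizations}

We first state the main theorem. We then characterize the kernels that have a pair of uniformly convex feature spaces, and finally renorm such a space so that the kernel reproduces through the semi-inner product.

\subsection{The main theorem}

The scalar field $\bF$ is $\bR$ or $\mathbb C$, and $\bT:=\{\omega\in\bF:|\omega|=1\}$. An RKBS on a set $X$ is a Banach space of functions on $X$ on which each evaluation $\delta_x$ is continuous. A norm is uniformly smooth (uniformly Fr\'echet differentiable) if and only if its dual norm is uniformly convex. In a uniformly convex and uniformly smooth space, each $g$ has a unique dual element $g^*$ with $\|g^*\|=\|g\|$ and $g^*(g)=\|g\|^2$. The map $g\mapsto g^*$ is a bijection onto the dual space, and $[f,g]:=g^*(f)$ is the semi-inner product.

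\begin{definition}[s.i.p.\ kernels \cite{ZXZ}]
An s.i.p.\ RKBS is a uniformly convex and uniformly smooth RKBS $\cB$. Its kernel is the unique function $K$ on $X\times X$ with $K(\cdot,x)\in\cB$ and $f(x)=[f,K(\cdot,x)]$ for all $f\in\cB$ and $x\in X$. A function that arises in this way is called an s.i.p.\ kernel.
\end{definition}

The reproducing property says that $\delta_x$ is the dual element of $K(\cdot,x)$, that is,
\begin{equation}\label{touch}
\|K(\cdot,x)\|_{\cB}^2=\|\delta_x\|_{\cB^*}^2=K(x,x),\qquad x\in X.
\end{equation}
If $K(x,x)=0$, then the row and the column at $x$ must vanish, and such points may be removed or added freely. We therefore assume $K(x,x)>0$ and define the {\it normalization}
$$
k(x,y):=K(x,y)/\sqrt{K(x,x)K(y,y)}.
$$
Dividing all functions of $\cB$ by $x\mapsto\sqrt{K(x,x)}$ shows that $K$ is an s.i.p.\ kernel if and only if $k$ is.

For a function $k$ on $\Omega_1\times\Omega_2$ and samples $\bx\in\Omega_1^n$, $\by\in\Omega_2^n$, put $k[\bx,\by]:=(k(x_i,y_j))_{i,j}$. Repeated points are allowed. The entrywise product of matrices is denoted by $\circ$, and the norm of a matrix is its spectral norm.

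\begin{definition}[Hadamard networks]
For even $n$, let $H_n$ be the block diagonal $n\times n$ matrix with blocks $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. A network of depth $m\ge0$ is a matrix
$$
U=\Pi_mH_n\Pi_{m-1}\cdots \Pi_1H_n\Pi_0,
$$
where the $\Pi_j$ are signed permutation matrices. For a bounded function $k$, let
$$
s_m(k):=\sup\|U\circ k[\bx,\by]\|,
$$
the supremum being over all even $n$, all networks of depth $m$ and all samples. For $k\ne0$, let
$$
\alpha(k):=\limsup_{m\to\infty}\frac{\log_2s_m(k)}{m}.
$$
\end{definition}

We shall see that always $0\le\alpha(k)\le1/2$.

\begin{theorem}[Moore--Aronszajn theorem for s.i.p.\ RKBSs]\label{main}
Let $X$ be a nonempty set, and let $K:X\times X\to\bF$ have positive diagonal and normalization $k$. Then $K$ is an s.i.p.\ kernel if and only if both of the following hold.
\begin{description}
\item[(CS)] We have $|k|\le1$, and for each $\varepsilon>0$ there is $\eta>0$ such that, for all $x,y\in X$ and $\omega\in\bT$, the inequality $\re\omega k(x,y)>1-\eta$ implies
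$$
\|k(\cdot,x)-\omega k(\cdot,y)\|_\infty\le\varepsilon\quad\mbox{and}\quad\|\omega k(x,\cdot)-k(y,\cdot)\|_\infty\le\varepsilon.
$$
\item[(H)] We have $\alpha(k)<1/2$.
\end{description}
In this case the space can be chosen so that the functions $K(\cdot,x)$ have dense span.
\end{theorem}

Condition (CS) is the Cauchy--Schwarz inequality together with a uniform version of its equality case. The proof of the theorem occupies the rest of this section. We begin with elementary properties of $s_m$.

\begin{lemma}\label{basic} Let $k$ be bounded on $\Omega_1\times\Omega_2$.
\begin{description}
\item[(a)] We have $\|k\|_\infty\le s_m(k)\le2^{m/2}\|k\|_\infty$. If $k=\sum_lk_l$ pointwise, then $s_m(k)\le\sum_ls_m(k_l)$. Multiplying $k$ by $a(x)b(y)$ with $|a|,|b|\le1$ does not increase $s_m$.
\item[(b)] If $k(x,y)=(b(y),a(x))$ in a Hilbert space, then $\|T\circ k[\bx,\by]\|\le\sup\|a\|\,\sup\|b\|\,\|T\|$ for every matrix $T$. If $k$ has at most $N$ distinct rows, then $\|T\circ k[\bx,\by]\|\le\sqrt N\|k\|_\infty\|T\|$.
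\item[(c)] For a finitely supported $c:\Omega_2\to\bF$, put $k_c:=\sum_yc(y)k(\cdot,y)$. Every network $U$ of depth $m$ satisfies
$$
\sum_i\Big\|\sum_jU_{ij}k_{c_j}\Big\|_\infty^2\le s_m(k)^2\sum_j\|c_j\|_1^2.
$$
\end{description}
\end{lemma}
\begin{proof}
(a) Constant samples give the lower bound. The matrix $|H_n|$ of absolute values has norm $\sqrt2$, so $|U|$ has norm at most $2^{m/2}$. This gives the upper bound, and the other assertions are immediate.

(b) The sum $\sum\bar v_iT_{ij}w_jk(x_i,y_j)$ is the inner product of $(T\otimes I)(w_jb(y_j))_j$ with $(v_ia(x_i))_i$. For the second assertion, let $b(y)\in\bF^N$ list the values of the distinct rows at $y$, and let $a(x)$ be the coordinate vector of the row of $x$.

(c) The left side is convex in each $c_j$. We may thus assume that $c_j$ is supported at a single point $y_j$. Now choose $x_i$ at which the $i$th supremum is nearly attained.
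\end{proof}

\subsection{Kernels with uniformly convex feature spaces}

The von Neumann--Jordan constant $\NJ(\cW)\in[1,2]$ of a nonzero Banach space is the least $C$ with
$$
\|f+g\|^2+\|f-g\|^2\le2C(\|f\|^2+\|g\|^2),\qquad f,g\in\cW.
$$
It does not increase on passing to subspaces or quotients. We use two classical facts (see \cite{KT}). A uniformly convex space has $\NJ<2$. Conversely, a space with $\NJ<2$ is uniformly non-square, so by James \cite{Ja} and Enflo \cite{En} it is {\it superreflexive}: it is reflexive, and both it and its dual have equivalent uniformly convex norms.

Suppose that $k(x,y)=\Phi_1(x)(\Phi_2(y))$ for feature maps $\Phi_1:\Omega_1\to\cW^*$ and $\Phi_2:\Omega_2\to\cW$. On the $\ell^2$-sum of $n$ copies of $\cW$, the matrix $H_n$ has norm $\NJ(\cW)^{1/2}$ and signed permutations are isometries. Hence
\begin{equation}\label{nec}
s_m(k)\le\NJ(\cW)^{m/2}\sup\|\Phi_1\|\,\sup\|\Phi_2\|.
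\end{equation}
The next lemma reverses this estimate. It is a separation argument in the spirit of \cite{Kw,Pi10,dlS}. The point is that networks of uniform depth are the only tests needed. For a seminorm $\nu$ on $V$ and $u\in V^n$, we write $\nu(u):=(\sum_i\nu(u_i)^2)^{1/2}$.

\begin{lemma}\label{dual}
Let $\nu_0,\nu_1$ be seminorms on a vector space $V$, and suppose that $\nu_0(Uu)\le s_m\nu_1(u)$ for all networks $U$ of depth $m\ge0$ and all $u$. Let $\tau>1$ satisfy $M:=\sum_{m\ge0}\tau^{-m}s_m<\infty$. Then there is a seminorm $\nu$ with $\nu_0\le\nu\le M\nu_1$ and
\begin{equation}\label{par}
\nu(f+g)^2+\nu(f-g)^2\le2\tau^2(\nu(f)^2+\nu(g)^2),\qquad f,g\in V.
\end{equation}
\end{lemma}
\begin{proof}
Let $\cQ$ be the set of all functions $Q$ on $V$ with $\nu_0^2\le Q\le M^2\nu_1^2$. It is nonempty by the case $m=0$, and it is convex and compact under pointwise convergence. Given an even $n$, a tuple $u\in V^n$ and a doubly stochastic $n\times n$ matrix $S$, put
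$$
v:=\tau^{-1}H_nSu,\qquad L(Q):=\sum_jQ(v_j)-\sum_iQ(u_i).
$$
We call such a functional $L$ a test.

We first show that for each test some $Q\in\cQ$ has $L(Q)\le0$. Choose a maximal matching of indices $i$ to indices $j$ with $u_i=v_j$, and let $P$ have entry $1$ at the matched pairs $(i,j)$ and $0$ elsewhere. Then $c:=u-Pv$ equals $u_i$ at each unmatched $i$ and vanishes at the others. By maximality, no unmatched $u_i$ equals an unmatched $v_j$. Define $Q$ to be $M^2\nu_1^2$ at the unmatched $u_i$ and $\nu_0^2$ at all other vectors. The matched terms cancel, so
$$
L(Q)\le\nu_0(v)^2-M^2\nu_1(c)^2.
$$
Since $v=\tau^{-1}H_nS(Pv+c)$ and $\|\tau^{-1}H_nSP\|<1$, we have
$$
v=\sum_{m\ge1}\tau^{-m}(H_nSP)^{m-1}H_nS\,c,
$$
with convergence in a finite-dimensional space. By Birkhoff's theorem, $S$ is a convex combination of permutation matrices. Also, $P$ is the average of two signed permutation matrices. Thus $(H_nSP)^{m-1}H_nS$ is a convex combination of networks of depth $m$. It follows that $\nu_0(v)\le M\nu_1(c)$, and $L(Q)\le0$.

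Next we find one $Q$ for all tests. A sum of tests is a test, as one sees by concatenating the tuples. Suppose that $L_1,\dots,L_r$ cannot be made nonpositive simultaneously. Separating the compact convex set $\{(L_l(Q))_l:Q\in\cQ\}$ from $(-\infty,0]^r$ gives $\lambda_l\ge0$ with $\min_{\cQ}\sum\lambda_lL_l>0$. After a perturbation and a scaling the $\lambda_l$ are integers, which contradicts the previous paragraph. By compactness, some $Q\in\cQ$ satisfies $L(Q)\le0$ for every test.

It remains to make $Q$ convex and homogeneous. Put
$$
Q_1(f):=\inf\Big\{\frac1r\sum_{l=1}^rQ(f_l):\ r\ge1,\ f=\frac1r\sum_{l=1}^rf_l\Big\}.
$$
Then $\nu_0^2\le Q_1\le Q$. Representations of $f$ and $g$ can be given the same length by repetition, so $Q_1$ is midpoint convex. Use the test in which $u=(f_1,g_1,\dots,f_r,g_r)$ and $S$ averages the odd and the even entries separately. It yields
\begin{equation}\label{Q1}
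Q_1\Big(\frac{f+g}{\sqrt2\tau}\Big)+Q_1\Big(\frac{f-g}{\sqrt2\tau}\Big)\le Q_1(f)+Q_1(g).
\end{equation}
Fix an invariant mean on the discrete abelian group $\bF\setminus\{0\}$, and let $Q_2(f)$ be the mean of the bounded function $t\mapsto|t|^{-2}Q_1(tf)$. Then $Q_2$ belongs to $\cQ$, satisfies (\ref{Q1}), and obeys $Q_2(tf)=|t|^2Q_2(f)$. It is midpoint convex and bounded on segments, hence convex. Therefore $\nu:=Q_2^{1/2}$ is a seminorm, and (\ref{Q1}) becomes (\ref{par}).
\end{proof}

We say that an RKBS $\cB$ on $\Omega_1$ {\it realizes} $k$ if the functions $k(\cdot,y)$, $y\in\Omega_2$, form a bounded subset of $\cB$ with dense span, and the $\delta_x$ form a bounded subset of $\cB^*$. Then $k$ is a reproducing kernel for $\cB$ in the sense of \cite{LZZ}, with the bounded feature maps $\Phi_1(x)=\delta_x$ and $\Phi_2(y)=k(\cdot,y)$. Unbounded feature maps reduce to this case by rescaling rows and columns.

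\begin{theorem}\label{NJthm}
For every bounded function $k\ne0$ on $\Omega_1\times\Omega_2$,
$$
\inf\{\NJ(\cB):\cB\mbox{ realizes }k\}=4^{\alpha(k)}.
$$
In particular, $k$ is realized by a uniformly convex RKBS if and only if $\alpha(k)<1/2$.
\end{theorem}
\begin{proof}
The infimum is at least $4^{\alpha(k)}$ by (\ref{nec}). Let $\tau>2^{\alpha(k)}$. By Lemma \ref{basic}(c), Lemma \ref{dual} applies to the finitely supported functions on $\Omega_2$, with $\nu_0(c)=\|k_c\|_\infty$ and $\nu_1(c)=\|c\|_1$. Let $\cW$ be the Banach space obtained by completion from the resulting seminorm. The map $c\mapsto k_c$ extends to a contraction $\cW\to\ell^\infty(\Omega_1)$. Its range $\cB$, with the quotient norm, realizes $k$ and has $\NJ(\cB)\le\tau^2$. The last assertion follows from the classical facts above.
\end{proof}

\begin{corollary}
A bounded operator $T$ between Banach spaces factors through a uniformly convex space if and only if there are $C>0$ and $\alpha<1/2$ such that
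$$
\sum_i\Big\|\sum_jU_{ij}Tf_j\Big\|^2\le C4^{\alpha m}\sum_j\|f_j\|^2
$$
for all $m$, all networks $U$ of depth $m$ and all vectors $f_j$.
\end{corollary}
\begin{proof}
Necessity follows as in (\ref{nec}). For sufficiency, apply Lemma \ref{dual} with $\nu_0=\|T\cdot\|$, $\nu_1=\|\cdot\|$ and $\max(1,2^\alpha)<\tau<\sqrt2$.
\end{proof}

\subsection{From a pair of feature maps to a semi-inner product}

Theorem \ref{NJthm} bounds $\|k(\cdot,x)\|$ and $\|\delta_x\|$ by a constant, whereas (\ref{touch}) requires both to equal $1$. We first arrange that close columns of $k$ have close features, and likewise for rows.

\begin{lemma}\label{features}
Let $k$ be a function on $X\times X$ with $|k|\le1$, unit diagonal and $\alpha(k)<1/2$. Then $k$ is realized by a superreflexive RKBS $Z$ such that, for some $C$ and all finitely supported $c$ with $\|c\|_1\le1$,
$$
\|k_c\|_Z\le C\|k_c\|_\infty^{1/4},\qquad\Big\|\sum_xc(x)\delta_x\Big\|_{Z^*}\le C\Big\|\sum_xc(x)k(x,\cdot)\Big\|_\infty^{1/4}.
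$$
\end{lemma}
\begin{proof}
For $j\ge0$, let $\Lambda_j$ consist of those $c$ as in the statement for which $\|k_c\|_\infty\in(16^{-j-1},16^{-j}]$. Define $\Lambda_i'$ in the same way with rows in place of columns. On $\bigcup\Lambda'_i\times\bigcup\Lambda_j$ put
$$
\tilde k(c',c):=2^{i+j}\sum_xc'(x)k_c(x),\qquad c'\in\Lambda_i',\ c\in\Lambda_j.
$$
Let $\tilde k_{ij}$ be the restriction of $\tilde k$ to $\Lambda_i'\times\Lambda_j$, extended by zero. Then
$$
|\tilde k_{ij}|\le2^{i+j}\min(16^{-i},16^{-j})\le2^{-i-j}.
$$
By parts (c) and (a) of Lemma \ref{basic},
$$
s_m(\tilde k_{ij})\le\min\big(2^{i+j}s_m(k),\,2^{-i-j}2^{m/2}\big)\le2^{-(i+j)/2}s_m(k)^{1/4}2^{3m/8}.
$$
Summing over $i$ and $j$ gives $\alpha(\tilde k)\le\alpha(k)/4+3/8<1/2$. So $\tilde k$ is realized by a uniformly convex RKBS $\tilde Z$.

The coordinate vectors $e_x$ lie in $\Lambda_0'$. The identity $f(c')=2^i\sum_xc'(x)f(e_x)$, for $c'\in\Lambda_i'$, holds for the columns of $\tilde k$, and hence for all $f\in\tilde Z$. Restriction to the $e_x$ therefore identifies $\tilde Z$ with an RKBS $Z$ on $X$. In $Z$, the functions $2^jk_c$ with $c\in\Lambda_j$ are uniformly bounded and have dense span, and the functionals $2^i\sum c'(x)\delta_x$ with $c'\in\Lambda_i'$ are uniformly bounded. This proves both estimates when their right sides are nonzero. When a right side is zero, so is the left side, by density in the second case.
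\end{proof}

A norm $\nu$ has {\it convexity of power type} $q\ge2$ if $1-\nu(\frac{f+g}2)\ge c\,\nu(f-g)^q$ for all unit vectors $f,g$. Put
$$
\Delta_\nu(f,g):=2\nu(f)^2+2\nu(g)^2-\nu(f+g)^2\ge0.
$$
We use the following standard facts (see \cite[Section 1.e]{LT} and \cite{BCL}). The norm is uniformly convex if and only if, for bounded sequences, $\Delta_\nu(f_l,g_l)\to0$ implies $f_l-g_l\to0$. Power type $q$ is equivalent to $\Delta_\nu(f,g)\ge c\,\nu(f-g)^q$ on the unit ball, and also to
\begin{equation}\label{qconv}
\tfrac12\nu(f)^q+\tfrac12\nu(g)^q-\nu(\tfrac{f+g}2)^q\ge c\,\nu(f-g)^q\quad\mbox{for all }f,g.
\end{equation}

The next lemma prescribes points of a unit sphere together with their tangent hyperplanes. Azagra and Mudarra \cite{AM} solve a related problem for smooth convex bodies. The last step of our proof is Asplund averaging \cite{As}, in the form given by John and Zizler \cite{JZ}.

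\begin{lemma}\label{renorm}
Let $Z$ be superreflexive, and let $\Gamma\subseteq Z\times Z^*$ be nonempty, bounded and invariant under $(u,v)\mapsto(\omega u,\bar\omega v)$, $\omega\in\bT$. Suppose that $v(u)=1$ and $|v(u')|\le1$ for all $(u,v),(u',v')\in\Gamma$, and that
\begin{equation}\label{unif}
\|u-u'\|+\|v-v'\|\to0\quad\mbox{uniformly as }\re v(u')\to1.
\end{equation}
Then $Z$ has an equivalent uniformly convex and uniformly smooth norm $\nu$ with $\nu(u)=\nu^*(v)=1$ for all $(u,v)\in\Gamma$.

Suppose in addition that $Z$ has convexity of power type $q$ and that $\|u-u'\|^q\le C(1-\re v(u'))$ on $\Gamma$. Then $\nu$ can be chosen with convexity of power type $q'$ for every $q'>q$.
\end{lemma}
\begin{proof}
Call an equivalent norm $\nu$ {\it compatible} if $\nu(u)\le1$ and $\nu^*(v)\le1$ on $\Gamma$. Since $v(u)=1$, both are then equalities.

We first construct a compatible uniformly convex norm. We may assume that $\|\cdot\|$ is uniformly convex. Let $R$ bound $\|u\|$ and $\|v\|$ on $\Gamma$. By (\ref{unif}), the nondecreasing function
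$$
\psi(t):=\min\big(1,\ \inf\{1-\re v(u'):(u,v),(u',v')\in\Gamma,\ \|u-u'\|\ge t\}\big)
$$
is positive for $t>0$. Put $\varphi(t):=(2R)^{-2}\int_0^ts\psi(s)\,ds$. This function is increasing, strictly convex and superlinear, and $\varphi\le\psi/2$ on $[0,2R]$. Hence
\begin{equation}\label{phi}
\varphi(R)\le\tfrac12,\qquad\varphi(\|u-u'\|)\le1-\re v(u').
\end{equation}
Under the additional hypothesis we take instead $\varphi(t)=ct^q$, with $c>0$ so small that (\ref{phi}) holds.

For each bounded set and each $t>0$ there is $\kappa(t)>0$ such that
\begin{equation}\label{kappa}
\varphi(\|\tfrac{f+g}2\|)\le\tfrac12\varphi(\|f\|)+\tfrac12\varphi(\|g\|)-\kappa(t)
\end{equation}
for all $f,g$ in the set with $\|f-g\|\ge t$. Indeed, along a sequence of counterexamples we may assume that $\|f\|$, $\|g\|$ and $\|\frac{f+g}2\|$ converge. Strict convexity and monotonicity of $\varphi$ force the three limits to be equal, and uniform convexity then gives $f-g\to0$. Under the additional hypothesis, (\ref{qconv}) allows $\kappa(t)=c't^q$.

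Now define
$$
F(f):=\sup_{(u,v)\in\Gamma}\big\{\re v(f)+\varphi(\|f-u\|)\big\}.
$$
This function is convex, $\bT$-invariant and Lipschitz on bounded sets. It tends to infinity with $\|f\|$, and $F(0)\le1/2$. So $\{F\le1\}$ is the unit ball of an equivalent norm $\nu_0$, and $F=1$ on its unit sphere. The norm is compatible, because $F(u')\le1$ by (\ref{phi}) and $F\ge\re v$. If $\nu_0(f)=\nu_0(g)=1$ and $\|f-g\|\ge t$, then (\ref{kappa}) applied to $f-u$ and $g-u$ gives $F(\frac{f+g}2)\le1-\kappa(t)$. By the Lipschitz property, $\nu_0(\frac{f+g}2)\le1-c''\kappa(t)$. Thus $\nu_0$ is uniformly convex, and of power type $q$ under the additional hypothesis.

The basic hypotheses are symmetric in $Z$ and $Z^*$. So the same construction gives an equivalent uniformly convex norm $\mu$ on $Z^*$ with $\mu(v)\le1$ and $\mu^*(u)\le1$ on $\Gamma$. Define norms $\nu_j$, $j\ge1$, and $\nu$ on $Z$ by
$$
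(\nu_j^*)^2:=(1-2^{-j})(\nu_0^*)^2+2^{-j}\mu^2,\qquad\nu^2:=\sum_{j\ge1}\frac{\nu_j^2}{j(j+1)}.
$$
On $\Gamma$ we have $\nu_j^*(v)\le1$, and $|w(u)|\le\min(\nu_0^*(w),\mu(w))\le\nu_j^*(w)$ for all $w\in Z^*$. So each $\nu_j$ is compatible. The weights sum to $1$, and the same reasoning shows that $\nu$ is compatible.

Since $\Delta_{\nu_j^*}\ge2^{-j}\Delta_\mu$, each $\nu_j$ is uniformly smooth. Hence $\nu_j(f+th)^2+\nu_j(f-th)^2-2\nu_j(f)^2$ is $o(t)$ as $t\downarrow0$, uniformly for bounded $f$ and $h$. It is also $O(t)$ uniformly in $j$. By dominated convergence, $\nu$ is uniformly smooth. Finally, $|\nu_j^2-\nu_0^2|\le C2^{-j}\nu_0^2$, so on each bounded set
$$
\Delta_\nu\ge\sup_{j\ge1}\frac{\Delta_{\nu_0}-C'2^{-j}}{j(j+1)}\ge c_\varepsilon\,\Delta_{\nu_0}^{1+\varepsilon}\quad\mbox{for every }\varepsilon>0.
$$
This proves both assertions about the convexity of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
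Let $k$ be the kernel of an s.i.p.\ RKBS $\cB$. By (\ref{touch}), all $k(\cdot,x)$ and $\delta_x$ are unit vectors. So $|k|\le1$, and (H) follows from (\ref{nec}). If $\re\omega k(x,y)>1-\eta$, then testing against $\delta_x$ and $k(\cdot,y)$ respectively gives
$$
\|k(\cdot,x)+\omega k(\cdot,y)\|_{\cB}>2-\eta,\qquad\|\omega\delta_x+\delta_y\|_{\cB^*}>2-\eta.
$$
As $\cB$ and $\cB^*$ are uniformly convex, the two corresponding differences have norm at most $\varepsilon$ when $\eta$ is small. This gives (CS).

Conversely, assume (CS) and (H). Take $Z$ from Lemma \ref{features} and put
\begin{equation}\label{Gamma}
\Gamma:=\{(\omega k(\cdot,x),\bar\omega\delta_x):x\in X,\ \omega\in\bT\}.
\end{equation}
For two elements indexed by $(x,\omega_1)$ and $(y,\omega_2)$, and with $\omega=\bar\omega_1\omega_2$, we have
$$
v(u')=\omega k(x,y),\quad\|u-u'\|=\|k(\cdot,x)-\omega k(\cdot,y)\|_Z,\quad\|v-v'\|=\|\omega\delta_x-\delta_y\|_{Z^*}.
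$$
Thus (CS) and Lemma \ref{features} imply (\ref{unif}). With the norm of Lemma \ref{renorm}, $Z$ is an s.i.p.\ RKBS in which $k$ satisfies (\ref{touch}) and its columns have dense span.
\end{proof}

Arbitrary permutations are needed in (H), and the Walsh matrices $H_2^{\otimes m}$ alone do not detect uniform convexity. Consider the indicator of $\{x<y\}$ on the positive integers. A dyadic decomposition and Lemma \ref{basic}(b) show that the products of its sample matrices with $H_2^{\otimes m}$ have norm $O(m)$. But its two iterated limits differ, so no reflexive space realizes it, and $\alpha=1/2$ by Theorem \ref{NJthm}.

\section{Examples of s.i.p.\ kernels}

We now verify or refute the two conditions for several classes of kernels. We say that $k$ is {\it positive on $n$ points} if $k[\bx,\bx]$ is positive semi-definite for all $\bx\in X^n$. If $k$ has unit diagonal and is positive on three points, then it is Hermitian, $|k|\le1$, and the Cauchy--Schwarz inequality in a three-dimensional space gives
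\begin{equation}\label{krein}
\|k(\cdot,x)-\omega k(\cdot,y)\|_\infty^2\le2(1-\re\omega k(x,y)).
\end{equation}
So positivity on three points implies (CS).

\subsection{Kernels built from Hilbert spaces}

The classical theorem is the case in which $s_m$ does not grow.

\begin{example}
Let $\bF=\bR$, and let $k$ be bounded with unit diagonal. Then $k$ is positive semi-definite if and only if $s_m(k)=1$ for all $m$.
\end{example}
\begin{proof}
One direction is Lemma \ref{basic}. For the other, fix an even $n\ge6$. The networks of order $n$ form a group. Let $\Pi$ fix $1$ and shift $2,\dots,n$ cyclically by two places. Then $\Pi H_n$ has trace $1/\sqrt2$, which is not an algebraic integer, so $\Pi H_n$ has infinite order. The closure of the group therefore has a nonzero Lie algebra. This algebra is invariant under conjugation by signed permutations, so it contains all skew-symmetric matrices. Hence the networks are dense in the orthogonal group.

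By convexity, entrywise multiplication by any sample matrix of $k$ is a contraction. Grothendieck's description of Schur multipliers \cite[Chapter 5]{Pi01} then gives $k(x,y)=(b(y),a(x))$ with $\|a\|,\|b\|\le1$ in a Hilbert space. The unit diagonal forces $a=b$.
\end{proof}

The next example has no restriction on the dimension of the inputs.

\begin{example}
Let $g$ be a real positive semi-definite kernel with unit diagonal. Let $F$ be real analytic near $[-1,1]$, with $F(1)=1$ and $|F|<1$ on $[-1,1)$. Then $F(g(x,y))$ is an s.i.p.\ kernel.
\end{example}
\begin{proof}
If $\re\omega F(g(x,y))$ is near $1$, then so are $g(x,y)$ and $\omega$. Thus (CS) follows from (\ref{krein}) for $g$. Expand $F=\sum a_lT_l$ in Chebyshev polynomials, with $|a_l|\le Ce^{-cl}$. The absolute values of the coefficients of $T_l$ sum to at most $3^l$, and all powers of $g$ are positive semi-definite. By Lemma \ref{basic},
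$$
s_m(T_l(g))\le\min(3^l,2^{m/2})\le3^{\vartheta l}2^{(1-\vartheta)m/2},\qquad0<\vartheta<1.
$$
Choosing $3^\vartheta<e^c$ and summing gives (H).
\end{proof}

\subsection{H\"older continuous kernels}

We call a compact metric space {\it finite-dimensional} if, for some $d$, it can be covered by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$. Compact subsets of $\bR^d$ and compact Riemannian manifolds are examples.

\begin{theorem}\label{holder}
Let $X$ be a finite-dimensional compact metric space, and let $K$ be H\"older continuous on $X\times X$ with positive diagonal. Then $K$ is an s.i.p.\ kernel if and only if $|k|\le1$ and
$$
\omega k(x,y)=1,\ \omega\in\bT\quad\Longrightarrow\quad k(\cdot,x)=\omega k(\cdot,y)\mbox{ and }k(y,\cdot)=\omega k(x,\cdot).
$$
In particular, $K$ is an s.i.p.\ kernel whenever $|K(x,y)|^2<K(x,x)K(y,y)$ for all $x\ne y$.
\end{theorem}
\begin{proof}
By compactness of $X\times X\times\bT$ and uniform continuity of $k$, the stated condition is equivalent to (CS). It remains to show that (H) always holds. The function $k$ is H\"older continuous with some exponent $s$. Replacing $x$ by the nearest point of an $\varepsilon$-net changes $k$ by $O(\varepsilon^s)$ and leaves $O(\varepsilon^{-d})$ distinct rows. By Lemma \ref{basic},
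$$
s_m(k)\le C(\varepsilon^{-d/2}+2^{m/2}\varepsilon^s).
$$
The choice $\varepsilon=2^{-m/(d+2s)}$ gives $\alpha(k)\le d/(2d+4s)<1/2$.
\end{proof}

Thus $e^{-D(x,y)}$ is an s.i.p.\ kernel for every H\"older continuous $D$ that vanishes on the diagonal and is positive elsewhere. No symmetry or triangle inequality is required. This covers the geodesic Gaussian kernel on any compact connected Riemannian manifold, at every bandwidth. It also covers the Kullback--Leibler divergence on compact subsets of the open simplex. In contrast, the kernel $(1+x)^y$ on $[0,1]$ from \cite{LZZ} satisfies (H) but violates the Cauchy--Schwarz inequality at $(x,y)=(0.9,1)$.

No weaker modulus of continuity suffices in Theorem \ref{holder}, even with much more positivity. Let $W_m:=2^{m/2}H_2^{\otimes m}$, a symmetric matrix of signs. The matrix $H_2^{\otimes m}$ is a network of depth $m$, and
\begin{equation}\label{walsh}
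\|H_2^{\otimes m}\circ W_m\|=2^{m/2}.
\end{equation}

\begin{theorem}
Let $\varrho$ be a concave modulus of continuity that is not $O(t^s)$ for any $s>0$, and let $n\ge3$. There is a real symmetric kernel on $[0,1]$ with modulus of continuity $O(\varrho)$ that is strictly positive definite on any $n$ distinct points and is not an s.i.p.\ kernel.
\end{theorem}
\begin{proof}
For each $j\ge1$, the assumption on $\varrho$ provides $m_j\ge j$ such that, with $\ell_j:=2^{-m_j-j}$,
$$
\varepsilon_j:=2^{-j}\varrho(\ell_j)\ge2^{-m_j/j}.
$$
Divide $[2^{-j},2^{1-j}]$ into $2^{m_j}$ intervals of length $\ell_j$, and let $h_{ja}$ be the tent function of height $1$ on the $a$th one. Put
$$
E_j(x,y):=\sum_{a,b}(nI+W_{m_j})_{ab}\,h_{ja}(x)h_{jb}(y),\qquad K(x,y):=e^{-|x-y|}+\sum_j\varepsilon_jE_j(x,y).
$$
Principal submatrices of $nI+W_{m_j}$ of order at most $n$ are positive semi-definite. So each $E_j$ is positive on $n$ points, and $K$ is strictly so. Moving one variable by $t$ changes $\varepsilon_jE_j$ by at most
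$$
2(n+1)\varepsilon_j\min(1,t/\ell_j)\le2(n+1)2^{-j}\varrho(t).
$$
Hence $K$ has the required modulus. Sample at the peaks of the $h_{ja}$. By (\ref{walsh}) and Lemma \ref{basic}(b),
$$
s_{m_j}(K)\ge\varepsilon_j(2^{m_j/2}-n)-1,
$$
so $\alpha(K)=1/2$. The diagonal of $K$ is bounded above and below, and therefore $\alpha(k)=1/2$ as well.
\end{proof}

\subsection{Kernels that are positive on small sets}

On a finite set (H) is automatic, and the question is whether the geometry of the space can be kept independent of the number of points. The following theorem gives the threshold. The idea of amplifying a local correlation along walks, and comparing it with a spectral bound, was used for constraint satisfaction problems by O'Donnell and Schramm \cite{OS}.

\begin{theorem}\label{local}
For each $\theta\in(0,1]$ there is a uniformly convex and uniformly smooth space $\cW_\theta$ with the following property. If $k$ has unit diagonal on an $N$-point set $X$ and is positive on $n\ge\max(3,N^\theta)$ points, then $k(x,y)=[\Phi(y),\Phi(x)]$ for some $\Phi:X\to\cW_\theta$.

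Conversely, for each uniformly convex and uniformly smooth $\cW$ there are $c,\theta>0$ such that, whenever $3\le n<cN^\theta$, some kernel with unit diagonal on $N$ points is positive on $n$ points and has no such feature map into $\cW$.
\end{theorem}
\begin{proof}
We first prove that the kernels in the first assertion satisfy
\begin{equation}\label{localbound}
s_m(k)\le6\cdot2^{(1/2-\theta/6)m}.
\end{equation}
Consider the Hermitian form $\langle c,c'\rangle:=\sum\overline{c'(x)}k(x,y)c(y)$. If $\|c\|_1=1$, take independent random vectors $\xi_1,\dots,\xi_n$ of the form $\omega e_y$, $\omega\in\bT$, with mean $c$. Positivity gives $0\le\mathbb E\langle\sum\xi_i,\sum\xi_i\rangle=n+n(n-1)\langle c,c\rangle$. Thus
\begin{equation}\label{almost}
\langle c,c\rangle\ge-\eta\|c\|_1^2\quad\mbox{for all }c,\qquad\eta:=\frac1{n-1}\le\min\Big(\frac12,\frac32N^{-\theta}\Big).
\end{equation}

Let $U$ be a network of depth $m\ge1$, let $\bx,\by$ be samples, and put
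$$
T:=2^{-m/2}\begin{pmatrix}0&U\\U^{\top}&0\end{pmatrix},\qquad\bz:=(\bx,\by).
$$
Then $T$ is real symmetric, $\|T\|=2^{-m/2}$, and $|T|$ has norm at most $1$. For a unit vector $v$, set $a_l:=\sum\bar v_i(T^l)_{ij}v_jk(z_i,z_j)$. These numbers are real, and $a_0=1$. Choose $v$ so that $|a_1|=2^{-m/2}\|U\circ k[\bx,\by]\|$. By Lemma \ref{basic}(b),
\begin{equation}\label{tail}
|a_l|\le\sqrt N\,2^{-ml/2}.
\end{equation}

Extend the form to tuples by summation, and let $\bc:=(v_je_{z_j})_j$. Then $a_l=\langle T^l\bc,\bc\rangle$, and $T$ is self-adjoint for the form. In the $\ell^2$-sum of copies of $\ell^1(X)$, the tuple $\bc$ has norm $1$ and $T$ is a contraction. So $|a_l|\le1$, and $T^l\bc-a_l\bc$ has norm at most $2$. Applying (\ref{almost}) to its entries gives
$$
a_{2l}-a_l^2\ge-4\eta.
$$
With $b_l:=\frac12\max(|a_l|,4\eta)$, this implies $b_l^2\le b_{2l}$. Let $L\ge1$ be the least power of two with $mL\ge3\log_2N$. If $L=1$, then (\ref{tail}) gives $|a_1|\le2^{-m/3}$. Otherwise $mL<6\log_2N$, while $|a_L|\le1/N$ by (\ref{tail}). Hence
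$$
|a_1|\le2b_L^{1/L}\le2(3N^{-\theta})^{1/L}\le6\cdot2^{-\theta m/6}.
$$
This proves (\ref{localbound}), the case $m=0$ being trivial.

Now let $k_\oplus$ be the block diagonal sum of all these kernels on the sets $\{1,\dots,N\}$, $N\ge1$. It is positive on three points, so it satisfies (CS). After reordering rows and columns, $U\circ k_\oplus[\bx,\by]$ is a direct sum of submatrices of matrices bounded in (\ref{localbound}). So $k_\oplus$ satisfies (H). Let $\cW_\theta$ be the space given by Theorem \ref{main}, and let $\Phi(x):=k_\oplus(\cdot,x)$.

For the converse, let $m=\lfloor\log_2N\rfloor$. Take $k=I+(W_m-\operatorname{diag}W_m)/n$, completed by an identity block to order $N$. It is positive on $n$ points by diagonal dominance. If it has a feature map into $\cW$, then (\ref{walsh}) and (\ref{nec}) give
$$
2^{m/2}/n-2\le s_m(k)\le\NJ(\cW)^{m/2}.
$$
Hence $n\ge\frac13(2/\NJ(\cW))^{m/2}$, which is at least a constant times a positive power of $N$.
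\end{proof}

\subsection{A kernel without an invariant RKBS}

A reproducing kernel Hilbert space inherits every symmetry of its kernel. We show that this can fail for all s.i.p.\ RKBSs with a given kernel. The factorization below is the usual one for radial Schur multipliers on trees \cite{HSS}, and the use of a bound $\|I-A\|<2$ follows Pisier \cite{Pi82}.

\begin{theorem}\label{tree}
Let $X$ be the tree in which every vertex has countably many and infinitely many neighbors, with path metric $d$. Put $\phi(2j):=(-1)^j(j+1)^{-3}$ and $\phi(2j+1):=0$ for $j\ge0$. Then $k(x,y):=\phi(d(x,y))$ is an s.i.p.\ kernel. However, the automorphisms of $X$ do not act isometrically on any uniformly convex RKBS that contains the functions $k(\cdot,y)$.
\end{theorem}
\begin{proof}
Off the diagonal $|k|\le1/8$, so (CS) holds. Fix an end of the tree, and let $\pi$ move each vertex one step toward it. The sum $\sum_{a+b=n}(e_{\pi^by},e_{\pi^ax})_{\ell^2(X)}$ is the indicator of $d(x,y)\in\{n,n-2,\dots\}$. By Lemma \ref{basic}(b), the indicator of $d(x,y)=2j$ therefore has $s_m\le4j$ for $j\ge1$. Hence $\sup_ms_m(k)<\infty$, and Theorem \ref{main} applies.

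Suppose that the automorphisms act isometrically on such a space $\cB$. For a sequence $\psi$ and $u\in X$, put $\psi_u:=\psi(d(\cdot,u))$. Let $E$ be the space of sequences with $\psi_u\in\cB$, normed by $\|\psi\|:=\|\psi_u\|_{\cB}$. Neither depends on $u$. Let $S$ be the shift, $S\psi(n):=\psi(n+1)$.

As $u$ runs through the neighbors of a vertex $v$, the functions $\psi_u$ converge pointwise to $(S\psi)_v$. Since $\cB$ is reflexive, the limit lies in $\cB$ and the convergence is weak. So $S$ is a contraction on $E$. Moreover, the norm of $\psi_u+(S\psi)_v$ is the same for all neighbors $u$ of $v$, and passing to the weak limit gives
\begin{equation}\label{mid}
\|\psi_u+(S\psi)_v\|_{\cB}\ge2\|S\psi\|.
\end{equation}

Choose $\eta\in(0,1)$ such that $\|f+g\|>2-2\eta$ implies $\|f-g\|\le1/2$ on the unit ball of $\cB$. Let $\|\psi\|\le1$. If $\|S^2\psi\|>1-\eta$, then (\ref{mid}) for $\psi$ and for $S\psi$ shows that both $\psi_u$ and $(S^2\psi)_u$ are within $1/2$ of $(S\psi)_v$. In that case $\|\psi-S^2\psi\|\le1$. Otherwise $\|\psi-S^2\psi\|\le2-\eta$. Hence $\|I-S^2\|\le2-\eta$. Evaluating $(I-S^2)^m\phi$ at $0$, we obtain
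$$
\frac{2^m}{(m+1)^3}\le\sum_{j=0}^m\binom mj\frac1{(j+1)^3}\le C(2-\eta)^m,
$$
which is false for large $m$.
\end{proof}

Consequently, no rule can assign to every s.i.p.\ kernel an s.i.p.\ RKBS with that kernel in a way that commutes with relabeling the inputs.

\section{Machine learning with a prescribed kernel}

Error bounds in an RKBS depend on the power type of its convexity. We determine the infimum of the power types available for a H\"older continuous kernel, and then return to regularization networks.

\subsection{The best power type of convexity}

The answer is an inequality on triples of points. It involves neither the dimension nor the H\"older exponent.

\begin{theorem}\label{power}
Let $K$ be a H\"older continuous s.i.p.\ kernel with positive diagonal on a finite-dimensional compact metric space $X$, and let $r\ge2$. If some s.i.p.\ RKBS with kernel $K$ has convexity of power type $r$, then there is $C$ such that
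\begin{equation}\label{triple}
|k(z,x)-\omega k(z,y)|^r\le C(1-\re\omega k(x,y)),\qquad x,y,z\in X,\ \omega\in\bT.
\end{equation}
Conversely, if (\ref{triple}) holds, then for every $q>r$ some s.i.p.\ RKBS with kernel $K$ has convexity of power type $q$.
\end{theorem}
\begin{proof}
The first assertion follows from
$$
\tfrac12(1+\re\omega k(x,y))\le\tfrac12\|k(\cdot,x)+\omega k(\cdot,y)\|\le1-c\|k(\cdot,x)-\omega k(\cdot,y)\|^r.
$$

For the converse, fix $a\in(0,1)$ with $r/a<q$, and let
$$
A:=\{\omega_1k(\cdot,x)-\omega_2k(\cdot,y):x,y\in X,\ \omega_1,\omega_2\in\bT\cup\{0\}\}.
$$
For some $D$ and all $j\ge-1$, this set has a $2^{-j}$-net $A_j\subseteq A$ in the supremum norm that contains $0$ and has $O(2^{Dj})$ elements. For $j\ge0$, let $G_j$ consist of the elements of $A_j-A_{j-1}$ with supremum norm at most $3\cdot2^{-j}$. Choose $p\in(1,2]$ whose conjugate exponent satisfies $(1-a)p'>2D$. Then
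\begin{equation}\label{sum}
\sum_j\#G_j\,2^{-(1-a)jp'}<\infty.
\end{equation}
So $c\mapsto\sum_j\sum_{g\in G_j}c_{j,g}2^{aj}g$ is bounded from $\ell^p$ to $\ell^\infty(X)$. Let $Z$ be its range with the quotient norm. As a quotient of $\ell^p$, it has convexity of power type $2$, and hence of power type $r/a$.

Let $0\ne f\in A$, and let $i\ge-1$ be the largest integer with $\|f\|_\infty\le2^{-i}$. Put $f_i:=0$, and for $j>i$ choose $f_j\in A_j$ within $2^{-j}$ of $f$. Then $f=\sum_{j>i}(f_j-f_{j-1})$, and the $j$th term lies in $G_j$. Hence
$$
\|f\|_Z\le\sum_{j>i}2^{-aj}\le C\|f\|_\infty^a.
$$
The set $\Gamma$ of (\ref{Gamma}) is therefore bounded, and (\ref{triple}) gives $\|u-u'\|_Z^{r/a}\le C(1-\re v(u'))$ on it.

Each $g\in G_j$ is a sum of at most four columns of $k$ with coefficients in $\bT$. So, with $\varepsilon:=\|\omega k(x,\cdot)-k(y,\cdot)\|_\infty$,
$$
\|\omega\delta_x-\delta_y\|_{Z^*}^{p'}\le\sum_j\#G_j\,2^{ajp'}\min(4\varepsilon,6\cdot2^{-j})^{p'}.
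$$
By (\ref{sum}), this tends to $0$ with $\varepsilon$. Together with (CS), we obtain (\ref{unif}). The second part of Lemma \ref{renorm} completes the proof.
\end{proof}

We make no claim for the endpoint $q=r$. By (\ref{krein}), every kernel that is positive on three points satisfies (\ref{triple}) with $r=2$. So does $e^{-D}$ whenever $D$ is Lipschitz, vanishes on the diagonal, and is bounded below by a positive multiple of the squared distance. This includes the geodesic Gaussian kernel and, by Pinsker's inequality, the Kullback--Leibler kernel above.

\subsection{Regularization networks}

Let $K$ satisfy the conditions of Theorem \ref{main}, and let $\cB$ be an s.i.p.\ RKBS with kernel $K$ in which the columns have dense span. The representer theorems of \cite{ZXZ} and \cite[Section 4]{LZZ} now apply to $K$. Let $L$ be a nonnegative convex loss, let $\lambda>0$, and suppose that the rows $K(x_1,\cdot),\dots,K(x_n,\cdot)$ are linearly independent. Then
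$$
L(f(x_1),\dots,f(x_n))+\lambda\|f\|_{\cB}^2
$$
has a unique minimizer $f_0$, and there are scalars $c_j$ with
$$
[K(\cdot,y),f_0]=\sum_{j=1}^nc_jK(x_j,y),\qquad y\in X.
$$

If $\cB$ has convexity of power type $q$, then $\cB^*$ has Rademacher type $q/(q-1)$ \cite[Section 1.e]{LT}. With independent random signs $\sigma_j$, this and (\ref{touch}) give
$$
\mathbb E\sup_{\|f\|_{\cB}\le1}\Big|\frac1n\sum_{j=1}^n\sigma_jf(x_j)\Big|\le Cn^{-1/q}\max_j\sqrt{K(x_j,x_j)}.
$$
For the kernels of Theorem \ref{power} with $r=2$, the exponent $1/q$ can therefore be brought arbitrarily close to the Hilbert space value $1/2$, even when $K$ is asymmetric or indefinite. The constant $C$ depends on $K$ and $q$.

\end{document}
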